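# A Sharp Compression Threshold for Robust PCA of Streams under Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how far each sample of a corrupted data stream can be compressed before its principal subspace is lost. The samples lie in $\mathbb R^d$ and have a bounded, well-conditioned component of rank $r$. Each carries $k$ gross errors on average, with random positions and signs and arbitrary magnitudes, and is observed through its own $p\times d$ Gaussian matrix. Assume $\log d\ll k\le d/(\log d)^{\omega(1)}$ and $r\le k(d/k)^{o(1)}$. With uniform dense noise of fixed size, the threshold for consistent estimation from polynomially many samples is $p\sim3k$, even at rank one. Without dense noise, and for $r=\Omega(k)$, it is $p\sim k+\min\{r,2k\}$. A constant factor below the threshold, every estimator is asymptotically orthogonal to the true subspace in the worst case. We also determine the exponent of the minimax error above it. The results are information-theoretic: our estimators do not run in polynomial time.**

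## I. Introduction

Robust principal component analysis (RPCA) separates a data matrix into a low-rank component $L$ and a sparse component $E$ [4]. To save memory and communication, Pan, Feng, Chen and Yang [12] proposed to do this online, from samples that are compressed one at a time. Their recovery guarantee is taken from compressive principal component pursuit [18]. For $T\le d$ samples of dimension $d$, rank $r$ and corruption rate $\rho$, it asks for

$$C(\rho dT+dr)\log^2d$$

measurements in total. For $T\ge d$, the bound of [18] becomes $C(k+r)\log^2T$ per sample, where $k=\rho d$.

This guarantee concerns a Haar-distributed projection of the whole matrix, which does not act sample by sample. The algorithm of [12] applies one fixed operator to every sample, and so cannot see the part of $L$ in its kernel. The natural model that is both Haar-distributed and sample-wise draws an independent Gaussian operator for each sample. We determine how small the number $p$ of measurements per sample can be in this model, when the goal is the column space of $L$.

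Earlier work does not settle the question. Tanner and Vary [15] reduce the logarithmic overhead, again for measurements of the whole matrix. Ha and Barber [6] use a fixed operator and recover the sparse component and a compressed low-rank component. Babu and Vaswani [2] study independent sample-wise operators through an algorithm and simulations. Counting the unknowns in one sample suggests the threshold $k+r$. However, without corruptions a constant number of measurements per sample suffices to estimate the subspace, because one can average over the stream [3], [9]. One might therefore hope that slightly more than $k$ are enough.

Neither guess is correct in general. In the regime stated in the abstract, the noiseless threshold is

$$p\sim k+\min\{r,2k\},$$

and with dense noise it is $3k$.

An informal calculation explains the constant. Let the norm of the corruption be $M$ times that of the clean sample. Such a corruption can imitate a relative change of about $M\sqrt\rho$ in the subspace. Its $k$ values consume $k$ measurements, and the other $p-k$ can distinguish about $M^{p-k}$ supports out of roughly $\rho^{-k}$. It therefore stays hidden up to $M=\rho^{-k/(p-k)}$. The resulting error $\rho^{1/2-k/(p-k)}$ is small exactly when $p>3k$.

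The main contribution is a lower bound that makes this calculation rigorous for every estimator. The closest precedent is the all-or-nothing theorem for binary sparse regression of Reeves, Xu and Zadik [13]. For $k\le d^{1/2-c}$, they show that one compressed sparse vector is within $o(1)$ of pure noise in total variation below their threshold. We need a distance far below $1/T$, and we allow nearly linear $k$. To obtain it, we compare corrupted models with each other, one coordinate at a time.

## II. Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $s_r$ for the $r$th singular value. Restrictions to an index set $S$ are $z_S$ and $P_{SS}$. Total variation distance is TV.

We fix $\varepsilon\in(0,1/10]$ and a noise level $\sigma\in[0,1]$. The positive constants $c,C$ depend only on $\varepsilon$ and $\sigma$, and may change from line to line.

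**Definition 1** (admissible components)**.** *The class $\mathcal L$ consists of all $L=[\ell_1,\dots,\ell_T]\in\mathbb R^{d\times T}$ of rank $r$ with*

$$\|L\|_\infty\le1,\qquad s_r(L)^2\ge\frac{dT}{\mu r}.$$

Let $P$ be the orthogonal projector onto the column space of $L\in\mathcal L$. Dividing the squared row and column norms by $s_r(L)^2$ gives the usual incoherence bounds

$$P_{jj}\le\mu r/d,\qquad\|L^\dagger\ell_t\|^2\le\mu r/T.\tag{1}$$

Let $\mathcal P$ be the set of rank-$r$ orthogonal projectors whose diagonal entries are at most $\mu r/d$. Our loss is the root mean square sine of the principal angles,

$$\operatorname{dist}(\hat P,P)=\|\hat P-P\|_F/\sqrt{2r}\in[0,1].$$

### B. Compressed Streams and an Online Estimator

The raw data are $X=L+E+\sigma N$, with columns $x_t=\ell_t+e_t+\sigma\xi_t$. As in [12], $\operatorname{sgn}(E)$ is i.i.d. Bernoulli–Rademacher with nonzero probability $\rho$. The magnitudes of $E$ are arbitrary and may depend on $L$ and on the signs. The matrix $N$ is independent of $E$, with i.i.d. entries uniform on $[-1,1]$. We put $k=\rho d$ and $S_t=\operatorname{supp}(e_t)$.

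The estimator knows the parameters and observes

$$A_t\quad\text{and}\quad y_t=A_tx_t,\qquad t=1,\dots,T.$$

Here the $A_t\in\mathbb R^{p\times d}$ have i.i.d. $\mathcal N(0,1)$ entries, independent of $(E,N)$. The minimax error is

$$R=\inf_{\hat P}\ \sup_{L\in\mathcal L,\ \text{law of }E}\ \mathbb E\operatorname{dist}(\hat P,P).$$

Algorithm 1 makes one pass and keeps one $d\times d$ matrix between samples. It reduces each corruption without enlarging its support, and then estimates a covariance. It uses an integer $q$ and the values

$$K=\lceil(1+\varepsilon)k\rceil,\qquad n=\lceil\varepsilon k\rceil,\qquad\kappa=C\rho^{-K/q-1/2}\sqrt{\log T},$$

with $C$ sufficiently large.

> **Algorithm 1: Online subspace estimation**
>
> Set $\hat\Sigma=0$. For each sample, take disjoint groups of measurements $(A^{(1)},y^{(1)})$, $(A^{(2)},y^{(2)})$ and $(g^\top,y^{(3)})$, with $K+q$, $n$ and $1$ rows.
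>
> 1. Let $\hat e$ minimize $\|y^{(1)}-A^{(1)}e\|$ over $K$-sparse $e$.
> 2. Set $\hat x=\hat e+n^{-1}A^{(2)\top}(y^{(2)}-A^{(2)}\hat e)$.
> 3. Set $\tilde e_j=\hat x_j\mathbf 1\{|\hat x_j|>2\kappa\}$ for every $j$.
> 4. Add $(y^{(3)}-g^\top\tilde e)^2(gg^\top-I)/(2T)$ to $\hat\Sigma$.
>
> **Output:** a maximizer $\hat P$ of $\langle P',\hat\Sigma\rangle$ over $P'\in\mathcal P$.

### C. Performance Limits and Guarantees

The first two theorems are non-asymptotic. They assume

$$\rho\le c_0,\qquad r\le c_0d,\qquad d\le T\le e^{c_0k},\tag{2}$$

where $c_0=c_0(\varepsilon,\sigma)>0$ is sufficiently small. In particular, $d$ and $k$ are large.

**Theorem 1** (lower bound)**.** *Assume (2) and $\mu\ge48$. Let $m=\lfloor(1-\varepsilon)k\rfloor$, and let $q\in[\varepsilon k,k/\varepsilon]$ be an integer with $p<m+q$. If $\sigma=0$, assume also $q\le(1-\varepsilon)r$. Then*

$$R\ge c\min\{1,\Lambda\},\qquad\text{where }\Lambda=\frac{\rho^{1/2-m/q}}{\log^6T}.$$

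*If $\Lambda\ge C$, then $R\ge1-2r/d-1/T$.*

**Theorem 2** (upper bounds)**.** *Assume (2), $1\le\mu\le d/r$ and $T\ge d^7$.*

*1) If $q\in[\varepsilon k,k/\varepsilon]$ is an integer and $p\ge K+q+n+1$, then Algorithm 1 satisfies*

$$\mathbb E\operatorname{dist}(\hat P,P)\le C\mu\sqrt{1+r/k}\;\rho^{1/2-K/q}\log T.$$

*2) If $\sigma=0$, $p\ge K+r+1$ and $\mu r\log T\le c_0d$, then a batch estimator returns $P$ exactly with probability at least $1-1/T$.*

Together they give the phase diagram.

**Theorem 3** (main result)**.** *Fix $\mu\ge48$ and $\sigma\in[0,1]$. Let $d\to\infty$ with*

$$\frac{k}{\log d}\to\infty,\qquad\frac{\log(1/\rho)}{\log\log d}\to\infty,\qquad r\le k\rho^{-o(1)},\qquad d^7\le T\le d^{O(1)},$$

*and let $p/k\to\alpha\in(0,\infty)$. If $\sigma=0$, assume $r/k\to\beta\in(0,\infty]$. If $\sigma>0$, put $\beta=\infty$.*

*1) If $\alpha<\min\{3,1+\beta\}$, then $R\to1$. This remains true for all $d\le T\le\exp(a\min\{k,\rho^{-a}\})$, for some $a=a(\alpha,\beta,\sigma)>0$.*

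*2) If $3<\alpha<1+\beta$, then*

$$R=\rho^{\frac{\alpha-3}{2(\alpha-1)}+o(1)},$$

*and Algorithm 1 attains this exponent up to an arbitrarily small loss.*

*3) If $\alpha>1+\beta$, then $P$ can be recovered exactly with probability tending to one.*

## III. Proof

The lower bound has four parts. (I) We build sparse errors that remove a dense shift from the first $J$ moments of each coordinate. (II) We show that the law of a sample puts little mass on small balls. (III) We deduce that its posterior remains spread out after compression. (IV) We use this spread to turn matching moments into a total variation bound. The upper bounds are proved afterwards.

Legendre corrections for moment matching were used in [5], and changing one coordinate at a time is Lindeberg's method. Part (III) combines Kaufman's energy argument for random projections [8] with a truncated second moment, in the spirit of [13]. Posterior replicas under Gaussian measurements also appear in the memory lower bounds of [11]. Constrained PCA under adversarial perturbations is studied in [1].

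We use standard Chernoff, Bernstein and Gaussian norm bounds [17]. We also use that a ball of radius $s$ in $\mathbb R^j$ has volume at most $(Cs/\sqrt j)^j$.

**Lemma 1.** *There is an absolute constant $c_2>0$ with the following property. Let $J\ge1$ be an integer and $B>0$. For $|w|\le c_2\rho B/J^6$ there are probability densities $h_w$ on $[-B,B]$, continuous in $w$, with*

$$h_w\le\frac3{4B},\qquad\int_0^Bh_w=\frac12.$$

*Moreover, let $\nu_w$ be the law of a variable $e$ that is zero with probability $1-\rho$ and has density $h_w$ otherwise. Then the first $J$ moments of $w+e$ do not depend on $w$.*

*Proof.* Rescale to $B=1$ and take $h_0=1/2$. Let $Q_j$ be the Legendre polynomials, so that $|Q_j|\le1$ on $[-1,1]$ and $\int_{-1}^1Q_j^2=(j+\frac12)^{-1}$. Let $J'\in\{J+1,J+2\}$ be odd. Define

$$a_j=\rho^{-1}\mathbb E_{\nu_0}[Q_j(e-w)-Q_j(e)],\qquad h_w=\tfrac12+\sum_{j=1}^J(j+\tfrac12)a_jQ_j+a'Q_{J'},$$

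where $a'$ is chosen so that $\int_0^1h_w=1/2$.

Markov's polynomial inequality bounds the $l$th derivative of $Q_j$ on $[-1,1]$ by $J^{2l}$, for $j\le J$. Taylor expansion then gives $|a_j|\le2J^2|w|/\rho$, so the sum is bounded by $CJ^4|w|/\rho$. Also,

$$\Big|\int_0^1Q_{J'}\Big|=\frac{|Q_{J'-1}(0)|}{J'+1}\ge\frac1{J'(J'+1)}.$$

Hence $|h_w-1/2|\le CJ^6|w|/\rho\le1/4$, and $h_w$ is a density.

By orthogonality, $\mathbb E_{\nu_w}Q_j(e)=\mathbb E_{\nu_0}Q_j(e-w)$ for $0\le j\le J$. This identity extends linearly to all polynomials of degree at most $J$. Applied to $(w+e)^j$, it gives $\mathbb E_{\nu_w}(w+e)^j=\mathbb E_{\nu_0}e^j$. □

**The hard instances.** Assume the hypotheses of Theorem 1. Extra measurements can be discarded, so we may take $p=m+q-1$. Then $k/2\le p\le2k/\varepsilon\le d$. Set

$$J=\lceil C_1\log T\rceil,\qquad M=c_1\rho^{-m/q},\qquad B=\frac M{\sqrt\rho},\qquad D=\frac{\varepsilon^{3/2}B\sqrt k}{16}.$$

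We choose $c_1$ small and $C_1$ large below, and choose $c_0$ last. Since $m/q\ge\varepsilon/2$, we may assume $M\ge1$ and $B\ge32/\varepsilon$. The constants $c,C$ in Lemmas 2–4 do not depend on $c_1$ or $C_1$. Note that $B\sqrt k=M\sqrt d$.

Partition the coordinates into $r$ blocks of sizes $\lfloor d/r\rfloor$ or $\lceil d/r\rceil$, and let $b(j)$ be the block containing $j$. Fix

$$\delta\in(0,\tfrac12]\cup\{2\}\quad\text{with}\quad\delta\le c_2\rho B/J^6.\tag{3}$$

For $\theta\in\{1,1-\delta\}^d$, generate independent samples by

$$x_j=\theta_jv_{b(j)}+\sigma\xi_j+e_j.$$

Here $v$ and $\xi$ are independent and uniform on $[-1,1]^r$ and $[-1,1]^d$. Given them, the $e_j$ are independent with laws $\nu_{w_j}$, where $w_j=(\theta_j-1)v_{b(j)}$. Thus, given the low-rank component, the signs are i.i.d. Bernoulli–Rademacher and $E$ is independent of $N$. Let $\Pi_\theta$ be the law of one observation $(A,Ax)$.

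For the next three lemmas, fix a coordinate $i$ and put

$$\omega=(v,\xi,(e_j)_{j\ne i}),\qquad z=(x_j)_{j\ne i},\qquad S=\{j\ne i:e_j\ne0\}.$$

Call $j\ne i$ *large* if $|e_j|\ge\varepsilon B/4$. Given $(v,\xi)$, this has probability at least $(1-3\varepsilon/8)\rho$. Call $\omega$ *good* if $|S|\le2k$ and at least $(1-\varepsilon/2)k$ coordinates are large. By Chernoff's bound, $\omega$ is good with probability at least $1-2e^{-ck}\ge1/2$. Let $\lambda$ be its law conditioned on being good.

**Lemma 2.** *For every good $\omega'$, with associated $z'$ and $S'$, and every $0<s\le D$,*

$$\lambda\{\|z-z'\|\le s\}\le e^{Ck}c_1^q(s/D)^{p+1}.$$

*Proof.* Suppose $\|z-z'\|\le s$. If $j$ is large for $\omega'$ and $j\notin S$, then

$$|z_j-z'_j|\ge\varepsilon B/4-4\ge\varepsilon B/8.$$

There are at most $64D^2/(\varepsilon B)^2=\varepsilon k/4$ such coordinates. Hence $S$ contains some $I\subset S'$ of size $m$. There are at most $2^{2k}$ choices of $I$.

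We now use the unconditioned law, at the cost of a factor 2. For a fixed $I$, the event $I\subset S$ has probability $\rho^m$. Condition on such an $S$ with $|S|\le2k$. This does not change the law of $(v,\xi)$. Let $O$ be the complement of $S\cup\{i\}$. We claim that

$$\mathbb P(\|z_O-z'_O\|\le s\mid S)\le(Cs/\sqrt d)^q.\tag{4}$$

If $\sigma>0$, condition also on $v$. The event confines $\xi_O$ to a ball of radius $s/\sigma$ in dimension $|O|\ge d/2\ge q$. Its probability is at most $\min\{1,Cs/\sqrt d\}^{|O|}$, which proves (4).

If $\sigma=0$, note that each block has at least $d/(2r)$ elements. At most $4r(2k+1)/d\le\varepsilon r$ blocks have fewer than $d/(4r)$ elements in $O$. Consider the coordinates of $v$ belonging to the other $r'\ge(1-\varepsilon)r\ge q$ blocks. Since $|\theta_j|\ge1/2$, the event confines them to a ball of radius $4s\sqrt{r/d}$. Its probability is at most $\min\{1,Cs/\sqrt d\}^{r'}$, and (4) follows again.

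Finally, given $(S,v,\xi)$, the vector $e_I$ has density at most $B^{-m}$. So $\|z_I-z'_I\|\le s$ has conditional probability at most $(Cs/(B\sqrt k))^m$. Multiplying the bounds gives

$$e^{Ck}\rho^mM^q(s/D)^{m+q}.$$

This is the assertion, since $\rho^mM^q=c_1^q$ and $m+q=p+1$. □

For a pair $(\omega,\omega')$ write $u=\|z-z'\|$. Integrating the bound of Lemma 2 yields

$$\iint(D/u)^p\,\mathbf 1\{u\le D\}\,d\lambda\,d\lambda\le(p+1)e^{Ck}c_1^q.\tag{5}$$

**Lemma 3.** *Let $\omega\sim\lambda$ and $y'=Gz+\tau\zeta$, where $0<\tau\le1$. Here $G\in\mathbb R^{(p-1)\times(d-1)}$ and $\zeta$ are standard Gaussian, and $\omega,G,\zeta$ are independent. Let $\pi$ be the posterior of $\omega$ given $(G,y')$, and put*

$$W=\iint(D/u)\,\mathbf 1\{u\le D\}\,d\pi\,d\pi.$$

*If $c_1$ is small enough, then $\mathbb P(W>e^{-k})\le Ce^{-ck}$, uniformly in $\tau$.*

*Proof.* Let $\phi$ be the density of $\tau\zeta$, and let $f_G(y)=\int\phi(y-Gz)\,d\lambda$. Then

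$$d\pi=\phi(y'-Gz)\,d\lambda/f_G(y').$$

For good $\omega$ we have $\|z\|\le2\sqrt d+B\sqrt{2k}$, so $\|z\|^2+\tau^2\le16B^2k$. Except with probability $e^{-ck}$, the vector $y'$ therefore lies in the centered ball of radius $8B\sqrt{k(p-1)}$. The volume of this ball is $\mathcal V\le e^{Ck}D^{p-1}$. Consequently the event

$$\mathcal E=\{f_G(y')\ge e^{-k}/\mathcal V\}$$

fails with probability at most $e^{-k}+e^{-ck}$.

Gaussian convolution gives

$$\mathbb E_G\int\phi(y-Gz)\phi(y-Gz')\,dy=\big(2\pi(u^2+2\tau^2)\big)^{-(p-1)/2}\le u^{-(p-1)}.$$

In $\mathbb E[W\mathbf 1_{\mathcal E}]$, the density of $y'$ cancels one of the two posterior denominators. The reciprocal of the other is at most $e^k\mathcal V$. By (5),

$$\mathbb E[W\mathbf 1_{\mathcal E}]\le e^k\mathcal V\iint\frac D{u^p}\mathbf 1\{u\le D\}\,d\lambda\,d\lambda\le e^{Ck}c_1^q.$$

Since $q\ge\varepsilon k$, a small $c_1$ makes this at most $e^{-2k}$. Markov's inequality finishes the proof. □

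The next lemma is the core of the argument. After a rotation, coordinate $i$ enters only one measurement. The uncertainty left by the other measurements blurs that one.

**Lemma 4.** *If $\theta$ and $\theta'$ differ only in coordinate $i$, then*

$$\operatorname{TV}(\Pi_\theta,\Pi_{\theta'})\le C\sqrt d\,(e^{-cJ}+e^{-ck}).$$

*Proof.* The pair $(\omega,z)$ has the same law in both models. Condition on $\omega$ being good, which costs $Ce^{-ck}$. Add independent $\mathcal N(0,\tau^2I_p)$ noise to the measurements. A bound uniform in $\tau\in(0,1]$ suffices, because TV is lower semicontinuous under weak convergence.

Let $a$ be column $i$ of $A$. Apply to $A$ and to the measurements an orthogonal map, depending only on $a$, that sends $a$ to the first axis. The observation becomes $(a,g,G,y_1,y')$, where

$$y_1=\langle g,z\rangle+\|a\|x_i+\tau\zeta_1,\qquad y'=Gz+\tau\zeta,$$

and $a,g,G,\zeta_1,\zeta$ are independent standard Gaussians. The law of $(a,g,G,y')$ is the same in both models. Given these variables, $\omega$ has the law $\pi$ of Lemma 3, which does not depend on $g$. It remains to bound $\mathbb E\|f-f'\|_{L^1}$, where $f,f'$ are the two conditional densities of $y_1$.

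Let $\psi(s,\omega)$ be the difference of the two characteristic functions of $x_i$ given $\omega$. Always $|\psi|\le2$. The variable $x_i-v_{b(i)}-\sigma\xi_i=w_i+e_i$ lies in $[-2B,2B]$, and its first $J$ conditional moments agree in the two models. Taylor's theorem gives

$$|\psi(s,\omega)|\le\frac{2(2B|s|)^J}{J!}\le2e^{-J}\qquad\text{for }|s|\le\frac J{16B}.\tag{6}$$

The Fourier transform of $f-f'$ is

$$F(t)=e^{-\tau^2t^2/2}\int e^{\mathrm it\langle g,z\rangle}\psi(t\|a\|,\omega)\,d\pi.$$

Expanding the square and averaging over $g$, we obtain

$$\mathbb E_g|F(t)|^2\le\sup_\omega|\psi(t\|a\|,\omega)|^2\iint e^{-t^2u^2/2}\,d\pi\,d\pi.$$

Assume $\|a\|\le2\sqrt p$, which fails with probability at most $e^{-ck}$. Put $t_0=J/(32B\sqrt p)$, so that $cJ\le t_0D\le J$. For $|t|\le t_0$ we use (6). For the other frequencies we use

$$\int_{|t|>t_0}e^{-t^2u^2/2}\,dt\le\frac Cu\,e^{-t_0^2u^2/2}.$$

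Separating $u>D$ from $u\le D$ gives

$$D\,\mathbb E_g\int|F(t)|^2dt\le8t_0De^{-2J}+Ce^{-t_0^2D^2/2}+CW\le C(e^{-cJ}+W).\tag{7}$$

If $\|g\|\le2\sqrt d$, then $|y_1-\tau\zeta_1|\le12Bd$. In that case both densities have mass at most $Ce^{-cd}$ outside $[-13Bd,13Bd]$. Cauchy–Schwarz on this interval, Plancherel's identity and (7) give

$$\mathbb E_g\|f-f'\|_{L^1}\le C\sqrt{d(e^{-cJ}+W)}+Ce^{-cd},$$

where we used $B/D\le C$. Now apply Lemma 3, using $\|f-f'\|_{L^1}\le2$ on the exceptional events. □

**Proof of Theorem 1.** Apply Lemma 4 to each coordinate and each sample. For $C_1$ large and $c_0$ small, the law of the observed stream under any $\theta$ is within $T^{-11}$ in TV of its law under $\theta=(1,\dots,1)$.

The low-rank component is $L=H_\theta V^\top$. The columns of $H_\theta$ are the restrictions of $\theta$ to the blocks, and $V\in\mathbb R^{T\times r}$ has i.i.d. entries uniform on $[-1,1]$. We have $\|L\|_\infty\le1$ and $s_r(H_\theta)^2\ge d/(8r)$. Since $r\le c_0T$, we also have $s_r(V)^2\ge T/6$ except with probability $2e^{-cT}$ [17, Theorem 4.6.1]. On this event $L\in\mathcal L$, and its projector is the projector $P_\theta$ of $H_\theta$.

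Give $\theta$ the uniform prior. The two preceding paragraphs imply

$$R\ge\inf_{P_0}\mathbb E_\theta\operatorname{dist}(P_0,P_\theta)-T^{-10},\tag{8}$$

where $P_0$ ranges over fixed rank-$r$ orthogonal projectors. The upper limit in (3) is at least $c\Lambda$.

If $\Lambda\ge C$, take $\delta=2$. Then $\theta$ consists of random signs, and $\mathbb EP_\theta$ is diagonal with entries at most $2r/d$. Therefore

$$\mathbb E\operatorname{dist}(P_0,P_\theta)\ge\mathbb E\operatorname{dist}^2(P_0,P_\theta)=1-\langle P_0,\mathbb EP_\theta\rangle/r\ge1-2r/d.$$

In general, take $\delta=\min\{1/2,c\Lambda\}$, and let $\theta'$ be an independent copy of $\theta$. Within one block, the squared sine of the angle between them is

$$\frac{\sum_{j<l}(\theta_j\theta'_l-\theta_l\theta'_j)^2}{\sum_j\theta_j^2\ \sum_j\theta_j'^2}.$$

Each term of the numerator is at most $4\delta^2$ and has mean at least $\delta^2/16$. Since $\operatorname{dist}^2(P_\theta,P_{\theta'})$ is the average of these squared sines, it is at most $C\delta^2$ and has mean at least $c\delta^2$. Thus $\mathbb E\operatorname{dist}(P_\theta,P_{\theta'})\ge c\delta$.

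By the triangle inequality, the infimum in (8) is at least $c\delta/2$. Finally $\Lambda\ge T^{-7}$, so the subtracted term can be absorbed. □

We turn to the upper bounds, under the hypotheses of Theorem 2. Put

$$\gamma=16\rho+8\mu r(\log T)/d.$$

Call a pair $(L,E)$ with $L\in\mathcal L$ *regular* if the following conditions hold.

- **(R1)** $|S_t|\le K$ for every $t$.
- **(R2)** $\sum_{t:\,j\in S_t}\ell_t\ell_t^\top\preceq2\rho LL^\top$ for every $j$.
- **(R3)** For each $P'\in\mathcal P$, all but at most $d^3$ indices $t$ satisfy $\|P'_{S_tS_t}\|\le\gamma$.

**Lemma 5.** *With probability at least $1-T^{-2}$, the true pair is regular and*

$$\sum_{t:\,j\in S_t}\xi_t\xi_t^\top\preceq\rho TI\quad\text{for every }j.\tag{9}$$

*Proof.* Condition (R1) fails with probability at most $Te^{-ck}$.

For the rest we use the matrix Chernoff bound [16]. Consider a sum of independent positive semidefinite matrices of dimension at most $d$, each of norm at most $b$, and suppose that the expected sum has norm $a$. The norm of the sum exceeds $2a$ with probability at most $de^{-a/(3b)}$. It exceeds $s\ge e^2a$ with probability at most $de^{-s/b}$.

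For (R2), whiten the $\ell_t$ on their span and take $a=\rho$ and $b=\mu r/T$, by (1). For (9), take $a=\rho T/3$ and $b=d$. After a union bound over $j$, each failure probability is at most $d^2e^{-c\rho T/d}$.

For (R3), fix $P'=UU^\top\in\mathcal P$, where $U$ has orthonormal columns and rows $u_j^\top$. Then $\|P'_{S_tS_t}\|=\|\sum_{j\in S_t}u_ju_j^\top\|$. Taking $a=\rho$ and $b=\mu r/d$, we find that this exceeds $\gamma/2$ with probability at most $T^{-3}$. The supports are independent, so this happens for at least $d^3$ indices with probability at most $T^{-2d^3}$.

The set $\mathcal P$ has a $1/d$-net in Frobenius norm with at most $(3d^{3/2})^{d^2}$ points. Since $1/d\le\gamma/2$, a union bound over the net proves (R3). □

**Lemma 6.** *Under the hypotheses of Theorem 2.1, fix a sample $x=\ell+e+\sigma\xi$ with $|\operatorname{supp}e|\le K$. With probability at least $1-2T^{-3}$, the residual $e^\circ=e-\tilde e$ is supported in $\operatorname{supp}e$ and satisfies $\|e^\circ\|_\infty\le4\kappa$.*

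*Proof.* By optimality of $\hat e$, except with probability $e^{-ck}$,

$$\|A^{(1)}(e-\hat e)\|\le2\|A^{(1)}(\ell+\sigma\xi)\|\le8\sqrt{(K+q)d}.$$

For each set of $K$ coordinates, fix a $(K+1)$-dimensional space containing their axes and $e$. There are at most $(3/\rho)^K$ such sets, and $e-\hat e$ lies in one of these spaces. A standard Gaussian $(K+q)\times(K+1)$ matrix satisfies

$$\mathbb P\Big(s_{\min}\le\frac{qs}{3\sqrt{K+q}}\Big)\le s^q\qquad(s>0)$$

by [7, Proposition A.3]. Take $s=(\rho/9)^{K/q}$. With probability at least $1-3^{-K}$, the smallest singular value of $A^{(1)}$ on every one of these spaces is at least $c\sqrt k\,\rho^{K/q}$. Hence

$$\|x-\hat e\|\le2\sqrt d+\|e-\hat e\|\le C\rho^{-K/q}\sqrt d.$$

The matrix $A^{(2)}$ is independent of $\hat e$. Given $\hat e$, each $\hat x_j-x_j$ is an average of $n$ independent centered variables with subexponential norm at most $C\|x-\hat e\|$. Since $n\ge C\log T$, Bernstein's inequality gives

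$$\|\hat x-x\|_\infty\le C\|x-\hat e\|\sqrt{(\log T)/n}\le\kappa$$

with probability at least $1-T^{-3}$. Thus $\|\hat x-e\|_\infty\le\kappa+2\le2\kappa$. Thresholding at $2\kappa$ gives both conclusions. □

**Proof of Theorem 2.**

*Proof of the first claim.* We may assume $\rho^{1/2-K/q}\log T\le1$, since otherwise the bound is trivial. Work on the event of Lemma 5 and of Lemma 6 for all samples. It has probability at least $1-3T^{-2}$ and does not involve the last rows $g_t$. Expectations below are restricted to this event.

Step 4 uses the exact measurement $g_t^\top x_t^\circ$, where $x_t^\circ=\ell_t+\sigma\xi_t+e_t^\circ$ and $\|x_t^\circ\|^2\le Cd/\rho\le Cd^2$. For fixed $x$, the matrix $(g^\top x)^2(gg^\top-I)/2$ has mean $xx^\top$ and mean squared Frobenius norm at most $Cd^2\|x\|^4$. Also, $LN^\top/T$ and $NN^\top/T-I/3$ have expected Frobenius norm at most $Cd/\sqrt T$. With $Z=L+\sigma N$, it follows that

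$$\hat\Sigma=\frac1T\big(LL^\top+ZE^{\circ\top}+E^\circ Z^\top+E^\circ E^{\circ\top}\big)+\frac{\sigma^2}3I+\Xi,\qquad\mathbb E\|\Xi\|_F\le\frac{Cd^3}{\sqrt T}.\tag{10}$$

Put $\Delta=P-\hat P$ and $\Gamma=\|\Delta L\|_F/\sqrt T$. Then $\operatorname{tr}\Delta=0$ and

$$\frac1T\langle\Delta,LL^\top\rangle=\Gamma^2\ge\frac d{2\mu r}\|\Delta\|_F^2=\frac d\mu\operatorname{dist}^2(\hat P,P).\tag{11}$$

In particular, $\|\Delta\|_F^2\le2\Gamma^2$.

Apply (R2) and (9) row by row. They show that $\Delta L$ and $\Delta N$, restricted to the support of $E$, each have squared Frobenius norm at most $2\rho T\Gamma^2$. The residual $E^\circ$ is supported there, so

$$\frac1T|\langle\Delta Z,E^\circ\rangle|\le C\Gamma\kappa\sqrt{\rho K}.$$

By (R3), applied to $\hat P$,

$$\frac1T\langle\Delta,E^\circ E^{\circ\top}\rangle\ge-\frac1T\sum_t\|\hat Pe_t^\circ\|^2\ge-16\kappa^2K\Big(\gamma+\frac{d^3}T\Big)\ge-32\kappa^2K\gamma.$$

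Optimality of $\hat P$ gives $\langle\Delta,\hat\Sigma\rangle\le0$. Substituting (10), we obtain

$$\Gamma^2\le C\Gamma\big(\kappa\sqrt{\rho K}+\|\Xi\|_F\big)+32\kappa^2K\gamma.$$

Hence $\Gamma\le C(\kappa\sqrt{K\gamma}+\|\Xi\|_F)$. By (11) and $T\ge d^7$, the unrestricted expected error is at most

$$C\sqrt\mu\,\big(\rho^{-K/q}\sqrt{\gamma\log T}+1/d\big)+3T^{-2}.$$

The claim follows from $\gamma\le C\mu\rho(1+r/k)\log T$.

*Proof of the second claim.* The estimator selects a regular pair $(L',E')$ consistent with all measurements, if one exists, and returns the projector $P'$ of $L'$. By Lemma 5, we may assume that the true pair is regular.

First we show that, almost surely, every such pair has $x'_t=x_t$ for all but at most $dr$ indices, where $X'=L'+E'$. This is a standard dimension count, as in [14]. Condition on $X$. Fix $n_0=dr+1$ indices and a support of size $K$ for each. The corresponding columns $x'_t$ are polynomial functions of $dr+n_0(r+K)$ parameters.

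On the open set of parameters where all these columns differ from the true ones, the equations $A_t(x'_t-x_t)=0$ impose $n_0p$ independent linear conditions on the $A_t$. The solutions, in parameters and matrices jointly, form a smooth manifold of dimension

$$n_0pd+dr+n_0(r+K-p)<n_0pd.$$

Its projection to the space of matrices has measure zero. A finite union over indices and supports proves the assertion.

Now put $\Delta=P-P'$ and $S'_t=\operatorname{supp}e'_t$. By (R3) for both pairs, all but at most $3d^3$ indices satisfy

$$x'_t=x_t,\qquad\|P'_{S_tS_t}\|\le\gamma,\qquad\|P_{S'_tS'_t}\|\le\gamma.$$

For such an index, $h=\ell_t-\ell'_t$ is supported in $S_t\cup S'_t$, and

$$h=\Delta\ell_t+P'h=\Delta\ell'_t+Ph.$$

Use the first expression on $S_t$ and the second on $S'_t$. This gives

$$\|h\|\le\|(\Delta\ell_t)_{S_t}\|+\|(\Delta\ell'_t)_{S'_t}\|+2\sqrt\gamma\|h\|.$$

Both $\Delta\ell_t$ and $\Delta\ell'_t$ are orthogonal projections of $h$. Since $\gamma\le1/16$,

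$$\|\Delta\ell_t\|^2+\|\Delta\ell'_t\|^2\le16\big(\|(\Delta\ell_t)_{S_t}\|^2+\|(\Delta\ell'_t)_{S'_t}\|^2\big).$$

Let $\Phi=\|\Delta L\|_F^2+\|\Delta L'\|_F^2$. By (R2), these indices contribute at most $32\rho\Phi$ to $\Phi$. By (1), the exceptional indices contribute at most $3d^3(\mu r/T)\Phi\le\Phi/2$. Thus $\Phi=0$, so $P'L=L$ and $P'=P$. □

**Proof of Theorem 3.** For fixed $\varepsilon$, condition (2) holds eventually. For polynomial $T$, both $\log T$ and $1+r/k$ are $\rho^{-o(1)}$.

For the first claim, choose $\alpha'$ strictly between $\max\{\alpha,1\}$ and $\min\{3,1+\beta\}$, and take $q=\lceil\alpha'k\rceil-m$. For small $\varepsilon$, Theorem 1 applies and $m/q\ge1/2+a'$ for some constant $a'>0$. Hence $\Lambda\to\infty$ and (2) holds whenever $T\ge d$ and $\log T\le\min\{c_0k,\rho^{-a'/7}\}$. Since $r/d\to0$, we get $R\to1$.

For the second claim, use $q=p+1-m$ in Theorem 1 and $q=p-K-n-1$ in Theorem 2. For all small $\varepsilon$,

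$$\rho^{\frac12-\frac{1-\varepsilon}{\alpha-1+\varepsilon}+o(1)}\le R\le\rho^{\frac12-\frac{1+\varepsilon}{\alpha-1-2\varepsilon}+o(1)}.$$

Let $\varepsilon\to0$. The third claim is Theorem 2.2 with $\varepsilon<\alpha-1-\beta$. □

## IV. Discussion

Table I summarizes Theorem 3. Each inequality is understood to hold with a fixed multiplicative margin.

TABLE I: Minimax error under the assumptions of Theorem 3.

| Minimax error | No dense noise | Dense noise of fixed size |
|---|---|---|
| $1-o(1)$ | $p<k+\min\{r,2k\}$ | $p<3k$ |
| $\rho^{\frac{p-3k}{2(p-k)}+o(1)}$ | $3k<p<k+r$ | $p>3k$ |
| Exact recovery with high probability | $p>k+r$ | Not at any fixed $p/k$ |

Theorem 1 also covers a small constant corruption rate, which is the setting of [12]. Suppose that $\sigma=0$, that $r/k$ is bounded above and below, and that $p$ is a constant factor below $k+r$. For sufficiently small fixed $\rho$, the error is then $\Omega(\log^{-6}T)$ throughout $d\le T\le e^{c_0k}$. So the error cannot decay polynomially in the stream length in this range.

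The lower bound relies on the Gaussian, or equivalently Haar, ensemble. It does not extend to all linear operators: entry sampling, for example, never sees most of the corruptions [10]. It also uses magnitudes that depend on the clean sample, as the model of [12] permits. We do not locate the exact threshold for constant $\rho$, or for ranks beyond $k\rho^{-o(1)}$.

## V. Conclusion

We determined the compression limit of robust PCA with independent Gaussian operators, in the sparse regime of Theorem 3. Polynomially many samples give consistent subspace estimates above three measurements per corruption. Below that ratio they give asymptotically no overlap in the worst case, unless the data are noiseless and $p$ reaches the dimension count $k+r$. Our estimators use exhaustive search, and it remains open whether a polynomial-time method can approach these thresholds.
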